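# Auditing Regression for Worst-Case Data Dropping in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression result is hard to trust if it disappears when a few observations are dropped. To check, we would like to find the $k$ of $N$ points whose removal changes a coefficient or prediction the most. Existing methods with guarantees on arbitrary data take time exponential in $k$ or in the dimension $D$. Faster methods based on influence functions can miss groups of points that mask one another.

We show that the cost of an approximate audit is governed by a smaller quantity, $r$, the sum of the $k$ largest leverage scores. When leverage is spread evenly, $r$ is about $kD/N$. For ordinary, ridge and kernel ridge regression, we give a deterministic algorithm that runs in time $N^{O(r/\epsilon)}$. It matches the effect of every $k$-set up to an $\epsilon$ fraction of that set's Cauchy–Schwarz bound, and it certifies an upper bound on the worst case. We assume nothing about the distribution, dimension or conditioning of the data. We also rule out time $N^{o(r)}$ under ETH and time $2^{o(r/\epsilon)}$ under Gap-ETH. So our exponent is optimal up to a constant for fixed $\epsilon$, and up to a factor of $\log N$ in general.

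## 1 Introduction

Regression estimates guide decisions in economics, medicine and machine learning, and they increasingly come from models with many covariates. Broderick et al. (2020) found that the conclusions of several influential studies can be reversed by dropping less than one percent of the data. An analyst would therefore like to *audit* a regression: either find a small set of points that changes the answer, or certify that there is none.

Refitting on all $\binom Nk$ subsets is rarely possible. The usual shortcut ranks points by their individual influence, but it can fail when points act jointly (Hu et al., 2024; Huang et al., 2024). Moitra and Rohatgi (2023) gave provable audits for least squares, at a cost exponential in the dimension. They also showed that $N^{o(D)}$ time is impossible in general under the exponential time hypothesis (ETH). Freund and Hopkins (2023) and Rubinstein and Hopkins (2025) compute valid bounds in higher dimensions, but these bounds need not be tight on a given data set. It has remained open whether an audit can be made arbitrarily accurate on every data set without paying exponentially in $D$ or $k$.

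We answer this question for the squared loss, including kernel regression. The relevant parameter is the total leverage that $k$ points can carry. This quantity bounds the trace, and hence the approximate rank, of the part of the normalized Hessian that deletion removes.

Two obstacles stand between this observation and an algorithm. First, the low-rank subspace depends on the unknown set, and small errors in it are amplified without bound when the remaining design is nearly singular. We show that each refit can be read as a regression of a *sparse* response on the *full* design. A suitable sampling scheme then gives a short list that approximates every refit, regardless of conditioning. Second, a good guess of the refit leads only to a fractional choice of points. We round it by volume sampling and lose only $O(r)$ points, in any dimension. We then show that the resulting running time is nearly optimal.

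## 2 Background: the effect of dropping data

Let $X\in\mathbb R^{N\times D}$ have rows $x_n$, with $N\ge2$. Let $y\in\mathbb R^N$ and $\lambda\ge0$. For $S\subseteq[N]$, define

$$
\hat\theta_S:=\arg\min_\theta\sum_{n\notin S}(y_n-x_n^T\theta)^2+\lambda\|\theta\|^2,\qquad A_S:=\lambda I+\sum_{n\notin S}x_nx_n^T .
$$

We write $\hat\theta$ and $A$ when $S=\emptyset$, and we assume $A$ is invertible. Fix a budget $k\ge1$. We call $S$ *feasible* if $|S|\le k$ and $A_S$ is invertible. The second condition says that the refit is unique, and it always holds when $\lambda>0$. Given a direction $\phi$, such as a coordinate vector or a test point, we want to maximize

$$
\Delta(S):=\phi^T(\hat\theta-\hat\theta_S)
$$

over feasible sets. We denote the maximum by $\mathrm{OPT}$.

Let $H:=XA^{-1}X^T$ be the hat matrix, so that $0\preceq H\preceq I$. Put $R:=I-H$, $a:=XA^{-1}\phi$ and $e:=y-X\hat\theta$. Then $A_S$ is invertible exactly when the principal submatrix $R_{SS}$ is, and

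$$
\Delta(S)=a_S^TR_{SS}^{-1}e_S. \tag{1}
$$

See Appendix A for a derivation. We will use only $H$, $a$ and $e$. Our results therefore cover kernel ridge regression, where $H=K(K+\lambda I)^{-1}$ and $a=(K+\lambda I)^{-1}k_*$ for a kernel matrix $K$ and test kernel values $k_*$.

To measure accuracy, define

$$
q_S(z):=z_S^TR_{SS}^{-1}z_S,\qquad s(S):=\sqrt{q_S(a)\,q_S(e)}.
$$

Here $q_S(a)=\phi^T(A_S^{-1}-A^{-1})\phi$ is the increase in the variance factor of the estimate, and $q_S(e)$ is the decrease in the minimal training objective. The Cauchy–Schwarz inequality gives $|\Delta(S)|\le s(S)$.

The same scale controls the error of the influence function approximation:

$$
\Big|\Delta(S)-\sum_{n\in S}a_ne_n\Big|\le \operatorname{tr}(H_{SS})\,s(S). \tag{2}
$$

This bound becomes uninformative once the dropped points have total leverage one. We are interested in that regime and beyond, so we define the *leverage budget*

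$$
r:=\max\Big\{1,\ \max_{|S|\le k}\operatorname{tr}H_{SS}\Big\}.
$$

Inputs are rational, with total bit length $b$. In our upper bounds we count real arithmetic operations and treat a symmetric eigendecomposition as a polynomial-time primitive.

## 3 Methodology

We first give the algorithm and its guarantees. Sections 4 and 5 develop its two subroutines.

Let $U\in\mathbb R^{2N\times N}$ be $H^{1/2}$ stacked on top of $R^{1/2}$, with rows $u_1,\dots,u_{2N}$. Then $U^TU=I$, and the first $N$ rows have Gram matrix $H$. The last $N$ rows are never dropped. For any $t>0$, Eq. (1) can be written as

$$
\Delta(S)=q_S(z^+)-q_S(z^-),\qquad z^\pm:=\tfrac12(ta\pm e/t). \tag{3}
$$

Algorithm 1 replaces the first term by a lower bound that is linear in $S$, and it keeps the second term exactly.

> **Algorithm 1.** $\mathrm{Audit}(H,a,e,k,\epsilon)$
>
> 1. Set $\delta:=\epsilon/35$. If $\delta<1/N$, search all feasible sets and return the best.
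> 2. For all powers of two $t,\tau\in[2^{-\mathrm{poly}(b)},2^{\mathrm{poly}(b)}]$ and all $v\in\mathrm{List}(\tau,\delta)$ (Proposition 1):
>    - Set $c_n:=(z_n^++u_n^Tv)^2$ for $n\in[N]$, and set $\eta:=\delta\tau/r$.
>    - Call $n$ *heavy* if $c_n>\eta$ and *light* otherwise. Let $S_0$ contain the heavy points with $(u_n^Tv)^2>\eta/4$.
>    - Consider each feasible set $S_1$ of heavy points that differs from $S_0$ in at most $64r/\delta$ points. Extend it with light points by Proposition 2, applied to $z^-$, and record the result.
> 3. Return the set $\hat S$ with the largest $\Delta$ among $\emptyset$ and the recorded sets.

**Theorem 1.** *Let $0\preceq H\preceq I$, let $a,e\in\mathbb R^N$ be arbitrary, and let $\epsilon\in(0,1]$.*

***(1) Accuracy:*** *Algorithm 1 returns a feasible set $\hat S$ with*

$$
\Delta(\hat S)\ge\Delta(S)-\epsilon\,s(S)\qquad\text{for every feasible }S. \tag{4}
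$$

***(2) Computation time:*** *The algorithm is deterministic and runs in time $N^{O(r/\epsilon)}\,\mathrm{poly}(b)$.*

***(3) Certificate:*** *Let $\bar s^2:=\max_Sq_S(a)\cdot\max_Sq_S(e)$, with both maxima over feasible sets. In the same time we can compute an interval of length at most $2\epsilon\bar s$ that contains $\mathrm{OPT}$.*

See Appendix E for a proof. To interpret the running time, note that the total leverage of $k$ points is at most $k$. It is also at most the effective dimension $\operatorname{tr}H\le D$. It can be far smaller than both.

For example, if all leverages are $O(D/N)$, then $r=O(1+kD/N)$. With $k=D=\sqrt N$ and fixed $\epsilon$, Algorithm 1 then takes polynomial time, whereas methods exponential in $k$ or $D$ take time $\exp(\Omega(\sqrt N))$. For a kernel bounded by one, $H\preceq K/\lambda$ gives $r\le\max\{1,k/\lambda\}$, even when the feature space has infinite dimension.

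The guarantee (4) is additive. Two corollaries give cases in which it is multiplicative. The first follows by taking both vectors in Theorem 1 equal, so that $\Delta=s$.

**Corollary 1.** *In time $N^{O(r/\epsilon)}\mathrm{poly}(b)$ we can find a feasible set that attains a $1-\epsilon$ fraction of the largest possible decrease in the training objective. The same holds for the largest possible increase in the variance factor.*

For the second, let $\|z\|_{(k)}$ be the Euclidean norm of the $k$ entries of $z$ that are largest in magnitude.

**Corollary 2.** *Suppose that $R_{SS}\succeq I/\kappa$ whenever $|S|\le k$, and that*

$$
\max_{|S|\le k}\sum_{n\in S}a_ne_n\ \ge\ \beta\,\|a\|_{(k)}\|e\|_{(k)}\ >\ 0 .
$$

*Then we can find $\hat S$ with $\Delta(\hat S)\ge(1-\epsilon)\mathrm{OPT}$ in time $N^{O(r\kappa/(\beta^2\epsilon))}\mathrm{poly}(b)$.*

See Appendix E for a proof.

## 4 Listing the possible refits

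For feasible $S$, define

$$
M_S:=I-U_S^TU_S=\sum_{n\in[2N]\setminus S}u_nu_n^T\succ0,\qquad\|v\|_S^2:=v^TM_Sv\le\|v\|^2 .
$$

**Lemma 1.** *Let $S$ be feasible, let $z\in\mathbb R^N$, and put $v^*:=M_S^{-1}U_S^Tz_S$. Then $q_S(z)=\|z_S\|^2+\|v^*\|_S^2$, and for every $v$,*

$$
\sum_{n\in S}(z_n+u_n^Tv)^2-\|v\|^2=q_S(z)-\|v-v^*\|_S^2. \tag{5}
$$

*Moreover, some $\rho\in\mathbb R^{2N}$ supported on $S$ satisfies $U^T\rho=v^*$ and $\|\rho-Uv^*\|^2=q_S(z)$.*

*Proof.* The Woodbury identity gives $R_{SS}^{-1}=I+U_SM_S^{-1}U_S^T$, which proves the first claim. The left side of (5) equals $\|z_S\|^2+2v^TM_Sv^*-\|v\|_S^2$, and completing the square proves (5).

Let $\rho_n:=z_n+u_n^Tv^*$ on $S$. Then $U^T\rho=U_S^Tz_S+(I-M_S)v^*=v^*$. The vector $\rho-Uv^*$ equals $z_n$ on $S$ and $-u_n^Tv^*$ elsewhere. Its squared norm is therefore $\|z_S\|^2+\|v^*\|_S^2$. ∎

By (5), each $v$ gives a lower bound on $q_S(z)$ that is linear in $S$. The bound is nearly tight when $v$ is close to $v^*$.

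The last part of the lemma explains why conditioning will not matter. It says that $v^*$ is the least squares fit of $\rho$ on the full design $U$. When $M_S$ is nearly singular, both $v^*$ and $\rho$ can be enormous compared with $\sqrt{q_S(z)}$. But the squared residual of this fit is exactly $q_S(z)$, and the error of a subsampled regression depends only on the residual.

We need a subsample that contains few points of $S$, although we do not know $S$.

**Lemma 2.** *Let $\delta\in(0,1]$. In time $\mathrm{poly}(N)$ we can deterministically construct a distribution on $O(N^2)$ matrices $L\in\mathbb R^{N\times2N}$ such that, for all $\rho$ and $n$,*

$$
\mathbb E\|L\rho-U^T\rho\|^2\le\delta\,\|\rho-UU^T\rho\|^2,\qquad
\Pr[\text{column }n\text{ of }L\text{ is nonzero}]\le\frac{32\|u_n\|^2}{\delta}+\frac1N .
$$

See Appendix C for a proof. Standard leverage score sampling has an extra logarithm in these probabilities, which would make our algorithm quasi-polynomial. Chen and Price (2019) removed that logarithm from the total sample size. We need to remove it from each inclusion probability, and we do so by resampling only in the directions that earlier samples missed.

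Since $\rho$ is supported on $S$, the estimate $L\rho$ typically lies in the span of $O(r/\delta)$ columns of $L$. We can enumerate these spans. This step resembles information-set decoding, which guesses the few errors that fall inside a sampled basis (Prange, 1962; Lee and Brickell, 1988).

**Proposition 1.** *Let $\tau>0$ and $\delta\in[1/N,1]$. In time $N^{O(r/\delta)}$ we can construct a set of vectors $\mathrm{List}(\tau,\delta)$ with the following property. For every feasible $S$ and every $z$ with $q_S(z)\le\tau$, it contains a vector $v$ with $\|v-v^*\|_S^2\le8\delta\tau$.*

See Appendix C for a proof.

## 5 Choosing the points to drop

Once $v$ is fixed, it remains to maximize $c(S)-q_S(z^-)$, where $c(S):=\sum_{n\in S}c_n$. This objective has a concave extension to fractional deletions. The next result rounds a fractional solution without exceeding the budget $k$.

**Proposition 2.** *Let $S_1$ be feasible, let $F\subseteq[N]\setminus S_1$, and let $\eta>0$. Suppose $0\le c_n\le\eta$ for all $n\in F$. Consider maximizing $c(T)-q_{S_1\cup T}(z)$ over all $T\subseteq F$ for which $S_1\cup T$ is feasible. We can deterministically find such a $T$ within $6r\eta$ of the optimum in time $\mathrm{poly}(N,b,|\log\eta|)$, where $b$ includes the bit length of $z$.*

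See Appendix D for a proof. The rounding is a form of proportional volume sampling, which Nikolov et al. (2019) developed for experimental design. In expectation it does not increase $q$, but it drops fewer points than the fractional solution does. We show that the shortfall is at most $r+2$ points.

Each lost point costs at most $\eta$, which is why Algorithm 1 treats heavy points separately. Their status is easy to guess. Few dropped points can have large $|z_n^+|$, and few kept points can have large $|u_n^Tv|$.

## 6 Lower bounds

**Theorem 2.** *Consider any deterministic algorithm that achieves (4) for ordinary least squares.*

***(1) Dependence on $N$:*** *Under ETH, it cannot run in time $f(r)\,N^{o(r)}\,\mathrm{poly}(b)$ for any function $f$, even when $\epsilon=1/2$.*

***(2) Dependence on $r/\epsilon$:*** *Under Gap-ETH, it cannot run in time $2^{o(r/\epsilon)}\,\mathrm{poly}(b)$. This remains true when $r$ is restricted to be bounded, and also when $\epsilon$ is a small constant.*

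See Appendix F for a proof. The first bound comes from nearly singular designs, and the second comes from many weak interactions between points. The second reduction also shows that exact maximization is NP-hard for bounded $r$. So some tolerance is needed in any result like Theorem 1.

## 7 Conclusions

We have shown that the total leverage of the dropped points controls the worst-case cost of auditing a least squares fit. Three questions remain. First, our lower bounds leave room for a running time of $N^{O(r)}2^{O(r/\epsilon)}$. Second, the constants in our exponent are large, and we do not claim that Algorithm 1 is practical as written. Third, our proofs rely on the squared loss, and we do not know whether a similar result holds for exact refits of logistic regression.

## Appendix A. Derivation of the deletion formulas

These identities are classical (Cook and Weisberg, 1982). Since $A_S=A-X_S^TX_S$, we have $\det A_S=\det A\cdot\det R_{SS}$. For feasible $S$, the Woodbury identity gives

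$$
A_S^{-1}=A^{-1}+A^{-1}X_S^TR_{SS}^{-1}X_SA^{-1},\qquad A_S^{-1}X_S^T=A^{-1}X_S^TR_{SS}^{-1}.
$$

The first equation gives the formula for $q_S(a)$. The normal equations give $A_S(\hat\theta-\hat\theta_S)=X_S^Te_S$, and the second equation then gives (1).

Dropping $S$ lowers the objective at $\hat\theta$ by $\|e_S\|^2$. Refitting lowers it by a further $e_S^TH_{SS}R_{SS}^{-1}e_S$. These two terms sum to $q_S(e)$.

Finally, $R_{SS}^{-1}-I=R_{SS}^{-1/2}H_{SS}R_{SS}^{-1/2}$ and $\|H_{SS}\|\le\operatorname{tr}H_{SS}$, which together give (2).

## Appendix B. Previous auditing theory

Moitra and Rohatgi (2023) study the least fractional weight that must be removed to make a coefficient zero. They give an exact algorithm with running time $N^{O(D^3)}$. Under further conditions on the data they give faster approximations, which are still exponential in $D$. Their approximations have slack in the number of deletions. Ours respects an integer budget exactly and has slack in the effect size.

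Freund and Hopkins (2023) use mixed integer optimization, exact methods for special designs, and a spectral certificate. They exhibit data sets on which all of these leave large gaps.

Rubinstein and Hopkins (2025) give polynomial-time upper and lower bounds on $\mathrm{OPT}$, and prove them nearly tight under distributional assumptions. They note that known hardness forces either assumptions on the data or a relaxation of the problem, and they name kernel methods as a further target. Theorem 1 relaxes the problem to (4) and applies to every data set. Theorem 2 shows that its cost is close to the best possible for this relaxation.

## Appendix C. Proofs from Section 4

### C.1 Proof of Lemma 2

**Construction.** We work in stages $j=0,\dots,J-1$, where $J:=\lceil\log_4(2N^2)\rceil$. Put $C_j:=2^j\cdot16/\delta$, and fix a prime $p\in[2NJ,4NJ]$. A state is a pair $(P_j,L_j)$, where $P_j$ is an orthogonal projector and

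$$
L_jU=I-P_j,\qquad P_jL_j=0. \tag{6}
$$

We start from $P_0=I$ and $L_0=0$.

Given a state, let $p_n$ be the least positive multiple of $1/p$ that is at least $\min\{1,C_j\|P_ju_n\|^2\}$. Draw $\alpha,\beta$ uniformly from $\mathbb Z_p$, and let $\xi_n$ indicate that $(\alpha n+\beta\bmod p)<p\,p_n$. The $\xi_n$ are pairwise independent Bernoulli variables with means $p_n$. The matrix $\Xi:=\operatorname{diag}(\xi_n/p_n)$ satisfies

$$
\mathbb E\,\Xi=I,\qquad\operatorname{Var}(\Xi_{nn})\,\|P_ju_n\|^2\le1/C_j. \tag{7}
$$

Let $B:=P_jU^T\Xi UP_j$. Let $P_{j+1}$ project onto the span of the eigenvectors of $B$ in the range of $P_j$ whose eigenvalues are below $1/2$. Let $G$ be the pseudoinverse of $B(P_j-P_{j+1})$. Then

$$
\|G\|\le2,\qquad G=P_jGP_j,\qquad P_{j+1}G=0,\qquad GB=P_j-P_{j+1}.
$$

Set

$$
L_{j+1}:=L_j+GU^T\Xi\,(I-UL_j).
$$

Since $(I-UL_j)U=UP_j$, we get $L_{j+1}U=I-P_j+GB=I-P_{j+1}$. We also have $P_{j+1}L_{j+1}=0$, so (6) is preserved.

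**Three one-step bounds.** In this paragraph, expectations are conditional on the current state. By pairwise independence and (7),

$$
\mathbb E(B-P_j)^2=\sum_n\operatorname{Var}(\Xi_{nn})\|P_ju_n\|^2\,P_ju_nu_n^TP_j\preceq P_j/C_j .
$$

Because $P_{j+1}\preceq4(B-P_j)^2$ and $C_j\ge16$, it follows that

$$
\mathbb EP_{j+1}\preceq P_j/4. \tag{8}
$$

Next fix $f$ with $U^Tf=0$, and put $f_j:=f-UL_jf$. Then $\|f_j\|^2=\|f\|^2+\|L_jf\|^2$. By (6), $P_jU^Tf_j=0$. So $P_jU^T\Xi f_j$ has mean zero, and (7) bounds its expected squared norm by $\|f_j\|^2/C_j$. The vectors $L_jf$ and $GU^T\Xi f_j$ are orthogonal by (6). Hence

$$
\|f\|^2+\mathbb E\|L_{j+1}f\|^2\le(1+4/C_j)\big(\|f\|^2+\|L_jf\|^2\big). \tag{9}
$$

Finally, let $I_{j,n}$ indicate that column $n$ of $L_j$ is nonzero. A zero column stays zero if $\xi_n=0$, so

$$
\mathbb EI_{j+1,n}\le I_{j,n}+C_j\,u_n^TP_ju_n+1/p. \tag{10}
$$

**Keeping the support small.** We store the distribution over states explicitly. Each stage multiplies its support by at most $p^2$. After each stage, we apply the constructive form of Carathéodory's theorem to keep only $O(N^2)$ states. We reweight them so that the expectations of $P_{j+1}$, $L_{j+1}^TL_{j+1}$ and all $I_{j+1,n}$ are unchanged. The averaged forms of (8)–(10) involve only these expectations, so they continue to hold.

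**Conclusion.** Output $L:=L_J+P_JU^T$, so that $LU=I$. Given $\rho$, let $f:=\rho-UU^T\rho$. Then $L\rho-U^T\rho=L_Jf$. Since $\sum_j4/C_j\le\delta/2$, Eq. (9) gives

$$
\mathbb E\|L_Jf\|^2\le(\exp(\delta/2)-1)\|f\|^2\le\delta\|f\|^2 .
$$

By (8), $\mathbb EP_j\preceq4^{-j}I$. In particular, $\Pr[P_J\ne0]\le N4^{-J}\le1/(2N)$. By (10),

$$
\mathbb EI_{J,n}\le\sum_jC_j4^{-j}\|u_n\|^2+\frac Jp\le\frac{32\|u_n\|^2}{\delta}+\frac1{2N}.
$$

A union bound over these two events completes the proof. ∎

### C.2 Proof of Proposition 1

Fix $S$ and $z$, and take $\rho$ from Lemma 1. By Lemma 2, $\mathbb E\|L\rho-v^*\|^2\le\delta\tau$. The expected number of nonzero columns of $L$ indexed by $S$ is at most $32r/\delta+1\le33r/\delta$.

Apply Markov's inequality to both quantities. Some $L$ in the support has $\|L\rho-v^*\|^2\le3\delta\tau$ and at most $m:=99r/\delta$ such columns. Let $V$ be their span, and let $v_1:=L\rho\in V$. Since $\|v^*\|_S^2\le\tau$,

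$$
\|v_1-v^*\|_S\le\sqrt{3\delta\tau},\qquad\|v_1\|_S\le3\sqrt\tau .
$$

We now discretize $V$ with a barycentric spanner (Awerbuch and Kleinberg, 2004). Because $M_S\succ0$, the functionals $v\mapsto u_n^Tv$ with $n\in[2N]\setminus S$ span the dual of $V$. Choose $\dim V$ of them, indexed by $\mathcal J$, with the largest absolute determinant. Cramer's rule gives

$$
|u_n^Tv|\le\sum_{i\in\mathcal J}|u_i^Tv|\qquad\text{for all }v\in V,\ n\notin S.
$$

Use $(u_i^Tv)_{i\in\mathcal J}$ as coordinates on $V$. Each coordinate of $v_1$ has magnitude at most $\|v_1\|_S\le3\sqrt\tau$. Round each one to the nearest multiple of $g:=\sqrt{\delta\tau/N^3}$, and call the resulting vector $v$. Then

$$
\|v-v_1\|_S^2\le2N(Ng/2)^2\le\delta\tau .
$$

Thus $\|v-v^*\|_S^2\le(1+\sqrt3)^2\delta\tau\le8\delta\tau$.

To build the list, we enumerate the $O(N^2)$ matrices $L$, the $N^{O(m)}$ choices of columns and of $\mathcal J$, and the grid points. Each coordinate takes $O(\sqrt{N^3/\delta})=O(N^2)$ values. The total is $N^{O(r/\delta)}$. ∎

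## Appendix D. Proof of Proposition 2

**Step 1: removing $S_1$.** Use the subscript $1$ for $S_1$, and define

$$
R':=R_{FF}-R_{F1}R_{11}^{-1}R_{1F},\qquad z':=z_F-R_{F1}R_{11}^{-1}z_1,\qquad H':=I-R'.
$$

Then $0\preceq H'\preceq I$. By block inversion, the principal submatrix of $R$ on $S_1\cup T$ is invertible exactly when $R'_{TT}$ is. In that case

$$
q_{S_1\cup T}(z)=q_{S_1}(z)+(z'_T)^T(R'_{TT})^{-1}z'_T .
$$

The inequality $R^2\preceq R$ gives $R_{1F}R_{F1}\preceq R_{11}-R_{11}^2$. So the positive semidefinite matrix $H'-H_{FF}$ has trace at most $\operatorname{tr}H_{11}$. Whenever $|T|\le k-|S_1|$, we therefore have

$$
\operatorname{tr}H'_{TT}\le\operatorname{tr}H_{TT}+\operatorname{tr}H_{11}\le r .
$$

We replace $(H,z,k)$ by $(H',z',k-|S_1|)$ and assume from now on that $S_1=\emptyset$. If $k=0$ there is nothing to prove.

**Step 2: the relaxation.** For $w\in[0,1-1/N]^F$, put $W:=\operatorname{diag}(w)$ and $Y:=W^{1/2}HW^{1/2}$. Let $u_n$ denote the rows of the square root of the new $H$. The calculation in Lemma 1 gives

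$$
q_w:=z^TW^{1/2}(I-Y)^{-1}W^{1/2}z=\max_v\ \sum_nw_n(z_n+u_n^Tv)^2-\|v\|^2 .
$$

So $q_w$ is convex and nondecreasing in $w$, and $0\le q_w\le N\|z\|^2$.

Using the ellipsoid method, we maximize $c^Tw-q_w$ to additive accuracy $\eta$, subject to $\sum_nw_n\le k$. For each feasible $T$, the vector $(1-1/N)\mathbf 1_T$ has value at least $c(T)-q_T(z)-\eta$. Hence our solution satisfies

$$
c^Tw-q_w\ge\max_T\,[c(T)-q_T(z)]-2\eta. \tag{11}
$$

**Step 3: a trace bound.** Discard the coordinates with $w_n=0$. Define

$$
O:=W(I-W)^{-1},\quad\Gamma:=O^{1/2}RO^{1/2},\quad\zeta:=O^{1/2}z,\quad\Pi:=\Gamma(I+\Gamma)^{-1}.
$$

Since $O^{-1}+R=W^{-1}-H$, we have

$$
(I+\Gamma)^{-1}=(I-W)^{1/2}(I-Y)^{-1}(I-W)^{1/2}.
$$

Therefore $q_w=\zeta^T(I+\Gamma)^{-1}\zeta$. Also, $q_T(z)=\zeta_T^T\Gamma_{TT}^{-1}\zeta_T$ for feasible $T$. The same identity gives

$$
W-\Pi=(I-W)^{1/2}\,Y(I-Y)^{-1}\,(I-W)^{1/2}\succeq0 .
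$$

Because $Y\preceq W$, we have $I-W\preceq I-Y$, and so

$$
\operatorname{tr}(W-\Pi)\le\operatorname{tr}Y=\sum_nw_nH_{nn}\le r. \tag{12}
$$

Let $\mu:=\operatorname{tr}\Pi$ and $\ell:=\lfloor\mu\rfloor-1$. If $\ell\le0$, then (12) gives $\sum_nw_n\le r+2$. The empty set then has value at least $c^Tw-q_w-(r+2)\eta$, and (11) finishes the proof. So assume $\ell\ge1$. We have $\ell\le k$, $\ell\le\operatorname{rank}\Gamma$ and $\sum_nw_n-\ell\le r+2$.

**Step 4: averaging over sets of size $\ell$.** Let $\Gamma$ have eigenvalues $\gamma_j$ and orthonormal eigenvectors $\chi_j$. Let $\sigma_i$ be the $i$th elementary symmetric polynomial. Then

$$
\sum_{|T|=\ell}\det\Gamma_{TT}=\sigma_\ell(\gamma)>0 .
$$

This function of $\Gamma$ is orthogonally invariant. Computing its gradient in the standard basis and in the eigenbasis gives

$$
Z:=\frac1{\sigma_\ell(\gamma)}\sum_{|T|=\ell}\operatorname{adj}(\Gamma_{TT})=\sum_j\frac{\sigma_{\ell-1}(\gamma_{-j})}{\sigma_\ell(\gamma)}\,\chi_j\chi_j^T ,
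$$

where each adjugate is padded with zeros and $\gamma_{-j}$ omits $\gamma_j$.

We use the theorem of Darroch (1964): a sum of independent Bernoulli variables has a unimodal distribution, and its modes lie within one of its mean. The sequence $i\mapsto\sigma_i(\gamma_{-j})$ is proportional to such a distribution, with success probabilities $\gamma_{j'}/(1+\gamma_{j'})$ for $j'\ne j$. Its mean is strictly greater than $\mu-1\ge\ell$, so its modes are at least $\ell$. Thus $\sigma_\ell(\gamma_{-j})\ge\sigma_{\ell-1}(\gamma_{-j})$, and

$$
\sigma_\ell(\gamma)=\sigma_\ell(\gamma_{-j})+\gamma_j\sigma_{\ell-1}(\gamma_{-j})\ge(1+\gamma_j)\,\sigma_{\ell-1}(\gamma_{-j}).
$$

It follows that $Z\preceq(I+\Gamma)^{-1}$ and $\Gamma Z\preceq\Pi\preceq W$.

Draw a set $T$ of size $\ell$ with probability proportional to $\det\Gamma_{TT}$. Since $\Gamma_{TT}\operatorname{adj}(\Gamma_{TT})=\det(\Gamma_{TT})I$, we have $\Pr[n\in T]=(\Gamma Z)_{nn}\le w_n$. These probabilities sum to $\ell$, and $0\le c_n\le\eta$. Therefore

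$$
\mathbb E\,c(T)\ge c^Tw-(r+2)\eta,\qquad\zeta^TZ\zeta\le q_w. \tag{13}
$$

**Step 5: finding a good set.** We use conditional expectations, as Deshpande and Rademacher (2010) do for volume sampling. Put $\vartheta:=c^Tw-q_w-(r+3)\eta$ and

$$
\Phi(T):=\det(\Gamma_{TT})\,(c(T)-\vartheta)-\zeta_T^T\operatorname{adj}(\Gamma_{TT})\,\zeta_T .
$$

By (13), $\sum_{|T|=\ell}\Phi(T)>0$. We include or exclude the points one at a time, always keeping the sum over consistent sets positive.

These partial sums can be computed in polynomial time. We have

$$
\det(I+\operatorname{diag}(x)\Gamma)=\sum_T\det(\Gamma_{TT})\prod_{n\in T}x_n .
$$

Set $x_n=0$ on excluded points, $x_n=\alpha$ on the $i$ included points, and $x_n=\beta$ on the others. The coefficient of $\alpha^i\beta^{\ell-i}$ is the sum of $\det\Gamma_{TT}$ over consistent sets, and interpolation recovers it. For the term in $c(T)$, we include each point in turn. For the last term, we use

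$$
\zeta_T^T\operatorname{adj}(\Gamma_{TT})\zeta_T=\det(\Gamma+\zeta\zeta^T)_{TT}-\det\Gamma_{TT}.
$$

We end with a set $T$ such that $\Phi(T)>0$. The adjugate of a positive semidefinite matrix is positive semidefinite, so $\det\Gamma_{TT}>0$. Thus $T$ is feasible and $c(T)-q_T(z)>\vartheta$. By (11), the total loss is at most $(r+5)\eta\le6r\eta$. ∎

## Appendix E. Proofs from Section 3

### E.1 Proof of Theorem 1

**Accuracy.** The claim is immediate if the algorithm searches all sets, so suppose $\delta\ge1/N$. Fix a feasible $S$. If $s(S)=0$, then $\Delta(S)=0=\Delta(\emptyset)$ and (4) holds.

Otherwise, Cramer's rule shows that $q_S(a)$ and $q_S(e)$ lie in $[2^{-\mathrm{poly}(b)},2^{\mathrm{poly}(b)}]$. So the algorithm tries values $t$ and $\tau$ with

$$
t^2\sqrt{q_S(a)/q_S(e)}\in[\tfrac12,2],\qquad\tau\in[\tfrac54s(S),\tfrac52s(S)].
$$

For these values,

$$
q_S(z^+)\le\tfrac12\big(t^2q_S(a)+t^{-2}q_S(e)\big)\le\tfrac54s(S)\le\tau .
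$$

Let $v$ be the vector that Proposition 1 provides for $S$ and $z^+$. By Lemma 1, $\|z_S^+\|^2\le\tau$ and $\|v\|_S^2\le(1+\sqrt8)^2\tau\le15\tau$.

Let $S_1$ be the set of heavy points of $S$. It is feasible because it is a subset of $S$. We compare it with $S_0$.

- Each point of $S_0\setminus S_1$ lies outside $S$ and has $(u_n^Tv)^2>\eta/4$. There are at most $60\tau/\eta$ such points.
- Each point of $S_1\setminus S_0$ has $c_n>\eta$ and $(u_n^Tv)^2\le\eta/4$, and hence $(z_n^+)^2>\eta/4$. There are at most $4\tau/\eta$ such points.

Since $\tau/\eta=r/\delta$, the algorithm tries $S_1$. Proposition 2 extends it to a feasible set $S'$ with

$$
c(S')-q_{S'}(z^-)\ge c(S)-q_S(z^-)-6\delta\tau .
$$

We now use (3), and apply (5) first to $S'$ and then to $S$:

$$
\begin{aligned}
\Delta(S')&\ge c(S')-\|v\|^2-q_{S'}(z^-)\\
&\ge c(S)-\|v\|^2-q_S(z^-)-6\delta\tau\\
&\ge\Delta(S)-14\delta\tau .
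\end{aligned}
$$

Finally, $14\delta\tau\le35\delta\,s(S)=\epsilon\,s(S)$ and $\Delta(\hat S)\ge\Delta(S')$.

**Computation time.** If $\delta<1/N$, exhaustive search visits at most $2^N\le2^{35/\epsilon}$ sets. Otherwise there are $\mathrm{poly}(b)$ pairs $(t,\tau)$. For each pair there are $N^{O(r/\epsilon)}$ choices of $v$ and $S_1$. Each call to Proposition 2 takes time $\mathrm{poly}(b)$.

**Certificate.** Run the algorithm with accuracy $1/2$ on the pairs $(a,a)$ and $(e,e)$. It returns values $\hat q_a$ and $\hat q_e$, each between half of the corresponding maximum and that maximum. So $\hat s:=2\sqrt{\hat q_a\hat q_e}$ lies in $[\bar s,2\bar s]$. By (4),

$$
\mathrm{OPT}\in[\Delta(\hat S),\ \Delta(\hat S)+\epsilon\hat s]. \qquad∎
$$

### E.2 Proof of Corollary 2

Let $m:=\|a\|_{(k)}\|e\|_{(k)}$. Then $s(S)\le\kappa m$ for all feasible $S$, and $\beta\le1$. Let $T$ attain the maximum in the hypothesis. For $w\in[0,1]^T$ and $W=\operatorname{diag}(w)$, define

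$$
\Delta(w):=a_T^T(I-WH_{TT})^{-1}We_T .
$$

At the vertices of the cube, this function agrees with (1). By Cramer's rule, it is a ratio of affine functions in each coordinate. The denominator $\det(I-WH_{TT})$ is positive on the cube. So the function is monotone in each coordinate, and its maximum is attained at a vertex.

Taking $w=\gamma\mathbf 1$ with $\gamma=\beta/4$ gives

$$
\mathrm{OPT}\ge\gamma\beta m-2\gamma^2m=\beta^2m/8 .
$$

Now apply Theorem 1 with accuracy $\epsilon\beta^2/(8\kappa)$. ∎

## Appendix F. Proof of Theorem 2

We first show that an audit can maximize $q_S(z)$ for a general matrix $R$.

**Lemma 3.** *Let $R$ be a rational symmetric $n\times n$ matrix with $0\prec R\prec I$. Let $z\in\mathbb Q^n$, $k\le n$ and $\xi\in(0,1)$, and put $C_z:=z^T(R^{-1}+(I-R)^{-1})z$. In time polynomial in the input length, $C_z$ and $1/\xi$, we can build an ordinary least squares instance with two properties. Its leverage budget exceeds that of $I-R$ by at most one. And any set satisfying (4) on it yields a set $T\subseteq[n]$ with $|T|\le k$ and*

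$$
q_T(z)\ge(1-\epsilon)\max_{|S|\le k}q_S(z)-\xi .
$$

*Proof.* Let $H:=I-R$. Choose a rational $X$ with $XX^T=R^{-1}-I$. To obtain one, take an $LDL^T$ factorization. Write each pivot $p/q$ as $pq/q^2$, and use the binary expansion of $pq$ to write it as a sum of polynomially many rational squares.

Set $y:=R^{-1}z$ and $\phi:=X^TH^{-1}z$. Ridge regression with $\lambda=1$ then has hat matrix $H$ and $a=e=z$. Hence $\Delta(S)=s(S)=q_S(z)$.

Take an integer $\nu$ with $\nu^2\ge2k\max\{1,C_z/\xi\}$. Replace the ridge penalty by $\nu^2$ copies of each row of $I_D/\nu$, all with response zero. This leaves $A$ unchanged. It also leaves $\Delta$ and $s$ unchanged on sets of original rows. Each new row has leverage at most $\nu^{-2}$, which proves the first property.

Suppose we drop a set $T$ of original rows and at most $k$ new rows. Then $A_T\succeq I$ becomes $A_T-E$, where $0\preceq E\preceq(k/\nu^2)I\preceq I/2$. We have

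$$
(A_T-E)^{-1}-A_T^{-1}=A_T^{-1}\big[E+E(A_T-E)^{-1}E\big]A_T^{-1}.
$$

So the effect of this deletion differs from $q_T(z)$ by at most $2k\nu^{-2}\|A_T^{-1}\phi\|\,\|\hat\theta_T\|$.

The minimal ridge objective on the full data is $y^TRy=z^TR^{-1}z$. It bounds both $\|\hat\theta_T\|^2$ and $q_T(z)$. Moreover,

$$
\|A_T^{-1}\phi\|^2\le\phi^TA_T^{-1}\phi=z^TH^{-1}z+q_T(z)\le C_z .
$$

The difference is therefore at most $2kC_z/\nu^2\le\xi$. Take $T$ to be the original rows in the returned set. ∎

### F.1 Dependence on $N$

We use a result of Pătraşcu and Williams (2010). Under ETH there is a $c_0>0$ such that, for all large fixed $k$, no $O(n^{c_0k})$-time algorithm decides whether $k$ of $n$ given integers sum to zero. The integers $t_1,\dots,t_n$ have $O(k\log n)$ bits. We may assume they are distinct, since their reduction gives the $k$ summands different tags. Our encoding uses a modified moment curve, as in Erickson (1999).

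Let $B:=\max_i|t_i|$ and $\alpha:=(1+B)^{-k}/10$. Let $\Psi$ have rows

$$
\psi_i:=(1,\ t_i,\ \dots,\ t_i^{k-2},\ \alpha t_i^{k-1},\ t_i^k),
$$

and let $f$ be the unit vector in the coordinate of degree $k-1$.

Any $k$ rows, indexed by $S$, are independent and span a hyperplane. A normal vector is given by the coefficients of $\prod_{i\in S}(t-t_i)$, with the coefficient of degree $k-1$ divided by $\alpha$. That entry equals $-\sum_{i\in S}t_i/\alpha$. The other entries have Euclidean norm at most $(1+B)^k$.

It follows that the projection of $f$ onto this hyperplane has squared norm $1$ if $\sum_{i\in S}t_i=0$, and at most $1/100$ otherwise. Passing to a subset of $S$ cannot increase the projection.

Rescale $\Psi$ by a rational number so that $\|\Psi\|\le1/2$. Choose $\omega>0$ of polynomial bit length that is at most one ninth of the least eigenvalue of every $\Psi_S\Psi_S^T$ with $1\le|S|\le k$. This is possible because that eigenvalue is at least the determinant, which is a positive rational of polynomial bit length.

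Put $R:=\Psi\Psi^T+\omega I$ and $z:=\Psi f$. Then $0\prec R\preceq I/2$ and $C_z\le2$. The value $q_S(z)$ lies between $0.9$ and $1$ times the squared norm of the projection above. So $\max_Sq_S(z)$ is at least $0.9$ on yes-instances and at most $0.01$ on no-instances. Lemma 3 with $\epsilon=1/2$ and $\xi=0.1$ distinguishes the two cases.

The resulting instance has $r\le k$. For fixed $k$, its size is $O(n^C)$ for an absolute constant $C$. A running time of the excluded form would therefore solve the problem in time $O(n^{c_0k})$ for all large $k$. ∎

### F.2 Dependence on $r/\epsilon$

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts the following for some $\delta_0\in(0,1)$. No $2^{o(k)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $k$ clauses from those in which at most $(1-\delta_0)k$ clauses can be satisfied together. By the linear-size reduction of Papadimitriou and Yannakakis (1991), we may assume that each variable occurs a bounded number of times.

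Form a graph with one vertex for each occurrence of a literal. Join two vertices if they lie in the same clause or contradict each other. This graph has at most $3k$ vertices and maximum degree $d=O(1)$. Its independence number equals the largest number of clauses that can be satisfied together.

Let $\mathcal A$ be its adjacency matrix, and let $\mathrm{ed}(S)$ count the edges inside $S$. Put $\gamma_0:=\delta_0/(2(2d+1)^2)$, and choose any rational $\gamma\in[1/k,\gamma_0]$ with $O(\log k)$ bits. Set

$$
H:=\gamma\big((d+1)I-\mathcal A\big),\qquad R:=I-H,\qquad z:=\mathbf 1 .
$$

Then $\gamma I\preceq H\preceq\gamma(2d+1)I\preceq I/2$, and $C_z=O(k^2)$. Expanding $(I-H_{SS})^{-1}$ gives, for $|S|\le k$,

$$
0\le q_S(z)-\big(1+\gamma(d+1)\big)|S|+2\gamma\,\mathrm{ed}(S)\le2\gamma^2(2d+1)^2k\le\gamma\delta_0k .
$$

Let $Q:=(1+\gamma(d+1))k\le2k$. If the formula is satisfiable, an independent set of size $k$ has $q_S(z)\ge Q$.

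In the other case, every $S$ has $|S|-\mathrm{ed}(S)\le(1-\delta_0)k$, because removing one endpoint of each edge leaves an independent set. Since $2\gamma\le1$, every $S$ with $|S|\le k$ then satisfies

$$
q_S(z)\le Q-2\gamma\big(k-|S|+\mathrm{ed}(S)\big)+\gamma\delta_0k\le Q-\gamma\delta_0k .
$$

Apply Lemma 3 with $\epsilon=\xi=\gamma\delta_0/4$. In the satisfiable case, it returns a set of value at least $Q-\tfrac34\gamma\delta_0k$, so it distinguishes the two cases.

The instance has $r\le\gamma(d+1)k+1$, and hence $r/\epsilon=O(k)$. A running time of $2^{o(r/\epsilon)}\mathrm{poly}(b)$ would therefore contradict Gap-ETH. Choosing $\gamma=1/k$ makes $r$ bounded, and choosing $\gamma$ constant makes $\epsilon$ constant. ∎
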